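# A Sharp Converse Theorem for Robust Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability and incremental gain of recurrent neural networks (RNNs) are usually certified by a linear matrix inequality (LMI) with one multiplier per neuron. We determine the worst-case conservatism of this LMI up to an absolute constant, and show that no efficiently checkable certificate has a substantially better guarantee. Consider a network with $\ell$ layers per time step that forgets its past with time constant $\tau$, uniformly in its biases. We prove that the LMI becomes feasible once the slope interval of the activation is narrowed about its midpoint by any factor $\varepsilon<1/(5\sqrt{\ell\tau})$, whatever the numbers of states and neurons. The certified gain then exceeds the true, exponentially weighted gain by a factor depending only on $\varepsilon\sqrt{\ell\tau}$. For $\varepsilon\ge5/\sqrt{\ell\tau}$ the LMI can fail, and so can every efficiently checkable certificate unless NP = coNP. We also show that every single-layer network that contracts uniformly in its biases is certified after its recurrent weights are divided by $2.79$.

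## I. INTRODUCTION

An RNN used for identification or control should forget its initial state and should not amplify small changes of its input. Revay, Wang and Manchester [1] gave convex sets of RNNs with both properties, enlarging earlier sets such as that of [2]. Their certificate combines a quadratic storage function with a diagonal multiplier. The same device underlies recurrent equilibrium networks [3], the LipSDP bound for feedforward networks [4], and recent contraction conditions [5].

Such a set is useful only if it excludes little besides the unstable models. Expressivity has so far been established by inclusion of older model sets [1] and by universal approximation [3], [6], [7]. Approximation theorems allow the network to grow without limit. They do not say how far a given stable network is from having a certificate, or whether another tractable certificate would do much better.

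In control terms, the question is how conservative the multivariable circle criterion is. Megretski [8] posed it for a single nonlinearity. Diagonal multipliers are exact when each uncertain block may have arbitrary dynamics [9], [10], but an activation function has none. For constant complex gains their conservatism is unbounded as the number of blocks grows [11]. They lose only a factor $\pi/2$ against the best quadratic Lyapunov function [12], but the general guarantee for quadratic functions is a factor $\sqrt n$ in the contraction rate, where $n$ is the state dimension [13]. The rate itself is hard to compute [14]. For feedforward networks with one hidden layer, width-independent guarantees follow from Grothendieck's inequality [15].

*Contributions:* We prove a converse to the stability and gain theorems of [1], and to those of [3] for acyclic networks, that does not depend on the numbers of states or neurons. The LMI loses at most the square root of depth times memory in the width of the slope interval (Theorem 1). This order is attained. Unless NP = coNP, no efficiently checkable certificate improves the guarantee by more than a factor of 25 (Theorem 4). The loss is an absolute constant if it is measured by scaling the recurrent weights (Theorem 2), or if the linear part of the network is a uniform leak (Theorem 3).

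The proofs use Grothendieck's inequality [16], Parseval's identity and the bias of majority on the Boolean cube [17], and random labels in the spirit of color-coding [18]. The special case $A=0$ of Theorem 2 is a form of the known principle that bounded operators on Banach lattices satisfy weighted $L^2$ inequalities [19]. The main new step is Lemma 4, which controls signals that pass through neurons after arbitrary delays.

*Notation.* We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for signal and operator norms, and $|x|_P^2=x^\top Px$. The positive definite diagonal matrices form $\mathbb D_+$, and the diagonal matrices with entries in $[-1,1]$ form $\mathcal S$. If $H$ is a Euclidean space, real matrices act on vectors with entries in $H$ by the usual formula, with the same operator norm. The real Grothendieck constant $K_G$ is the least $K$ such that
$$\sum\nolimits_j|(M\xi)_j|\le K\|M\|_{\infty\to1}$$
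for all real matrices $M$ and all unit vectors $\xi_i$ in any $H$. It satisfies $\pi/2\le K_G<1.783$ [16].

## II. PROBLEM FORMULATION

We consider networks with state $x_t\in\mathbb R^n$ and $q$ neurons:
$$
\begin{aligned}
x_{t+1}&=\bar Fx_t+\bar B_1w_t+\bar B_2u_t,\\
y_t&=C_1x_t+D_{11}w_t+D_{12}u_t,\\
v_t&=\bar C_2x_t+\bar D_{21}w_t+\bar D_{22}u_t+b_t,\qquad w_t=\phi(v_t).
\end{aligned}\tag{1}
$$
The neurons are divided into $\ell$ layers, and $\bar D_{21}$ is strictly block lower triangular for this division. We call $\ell$ the *depth*. Depth one gives the model of [1], and general depth gives the acyclic networks of [3].

The activation $\phi$ acts entrywise. Its difference quotients have infimum $0$ and supremum $\beta\in(0,\infty)$, as is the case for ReLU, tanh and the sigmoid. Below, $\Delta$ denotes the difference of two solutions that share the bias sequence $b$.

**Definition 1.** The network has *rate* $r>0$ if there is a $c$ such that, for every $b$ and every two solutions with the same input,
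$$|\Delta x_t|\le c\,r^t|\Delta x_0|\quad\forall t.\tag{2}$$
It is *contracting* if it has a rate $r<1$. For an integer $\tau\ge1$, it has *memory* $\tau$ if it has a rate $r<e^{-1/\tau}$.

**Definition 2.** A network with memory $\tau$ has *weighted gain* $\gamma>0$ if, for every $b$ and every two solutions with the same initial state,
$$\sum_{t=0}^Te^{2t/\tau}|\Delta y_t|^2\le\gamma^2\sum_{t=0}^Te^{2t/\tau}|\Delta u_t|^2\quad\forall T.\tag{3}$$

Summation by parts shows that (3) implies the same inequality without weights.

Uniformity in $b$ is the appropriate benchmark, because the LMI does not involve $b$ and always certifies the uniform property. No converse holds without it: two identical neurons with opposite output weights cancel, yet they violate the LMI when those weights are large. If $\bar D_{22}$ has full row rank, uniformity is automatic (Lemma 1).

**Definition 3.** For $0<\varepsilon\le1$, the *$\varepsilon$-softening* of (1) is obtained by replacing $\phi(v)$ with $(1-\varepsilon)\beta v/2+\varepsilon\phi(v)$.

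Softening narrows the slope interval about its midpoint by the factor $\varepsilon$, which is the usual way to measure a robustness margin. We ask two questions about the class of networks with depth $\ell$ and memory $\tau$:

1. For which $\varepsilon$ does the LMI certify every $\varepsilon$-softening, and with what gain?
2. For which $\varepsilon$ could any efficiently checkable certificate do so?

## III. CONVERSE THEOREMS FOR ROBUST RNNS

### A. Model Structure and Certificate

Write $\phi(v)=\frac\beta2(v+\psi(v))$, so that $\psi$ has slopes in $[-1,1]$, and set $z=\psi(v)$. Eliminate $w$ and solve the triangular equation for $v$. The increments then satisfy a linear system, which we write without the symbol $\Delta$:
$$
\begin{bmatrix}x_{t+1}\\v_t\\y_t\end{bmatrix}=
\begin{bmatrix}A&B&B_u\\C&N&D_u\\C_y&D_z&D_y\end{bmatrix}
\begin{bmatrix}x_t\\z_t\\u_t\end{bmatrix}.\tag{4}
$$
Here $N$ is strictly block lower triangular. For $\ell=1$ we have $A=\bar F+\frac\beta2\bar B_1\bar C_2$, $B=\frac\beta2\bar B_1$, $C=\bar C_2$ and $N=0$.

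Softening multiplies $B$, $N$ and $D_z$ by $\varepsilon$. Up to offsets, which do not affect increments, the result is again a network (1) of the same size with activation $\phi$.

A network belongs to $\Theta_\gamma$ if there are $P\succ0$ and $\Lambda\in\mathbb D_+$ such that
$$|x^+|_P^2-|x|_P^2+|v|_\Lambda^2-|z|_\Lambda^2+\gamma^{-1}|y|^2-\gamma|u|^2<0\tag{5}$$
for all $(x,z,u)\ne0$, where $(x^+,v,y)$ is given by (4). It belongs to $\Theta_*$ if this holds with $u$ and $y$ deleted. Thus $\Theta_\gamma\subset\Theta_*$.

For $\ell=1$ these are the model sets of [1]. Indeed, $2w(\beta v-w)=\frac{\beta^2}2(v^2-z^2)$, so the multipliers agree up to scale. A solution of (5) gives a solution of the implicit LMI of [1] with $E=P$. Conversely, that LMI gives (5) with storage matrix $E^\top P^{-1}E$.

**Lemma 1.** *Each of (2) and (3) holds for the network if and only if it holds for (4) under every feedback $z_t=S_tv_t$ with $S_t\in\mathcal S$. If $\bar D_{22}$ has full row rank, it is enough that the network inequality hold for one constant bias.*

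*Proof.* Increments obey such a feedback, which gives one direction.

For the other, $\psi$ is absolutely continuous, so it has points of differentiability where $\psi'$ is arbitrarily close to $1$, and likewise to $-1$. Prescribe $v_0,\dots,v_T$ with all entries at such points. Choose $b_t$, or $u_t$ in the full-rank case, recursively so that these values occur along a solution. Differentiating at this solution gives the inequality for $S_t=\operatorname{diag}\psi'(v_t)$. By continuity it holds whenever all diagonal entries are $\pm1$.

The response of (4) is affine in each single entry of each $S_t$. Convexity of the norm therefore extends the inequality to all of $\mathcal S$. ∎

By Lemma 1 and Young's convolution inequality, memory $\tau$ implies a finite weighted gain for any choice of input and output matrices.

### B. Description of Infeasibility by Vector-Valued Solutions

We first recall the duality argument behind the exactness results of [9], [10].

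**Lemma 2.** *Let $A$ be Schur stable. If the network is not in $\Theta_\gamma$, then (4) has a solution with entries in a Euclidean space $H$ such that:*

- *the norms $|x_t|$, $|u_t|$ and $|y_t|$ do not depend on $t$;*
- *$(x_0,u_0)\ne0$ and $|y_0|\ge\gamma|u_0|$;*
- *$z_{t,i}=U_{t,i}v_{t,i}$, where each $U_{t,i}:H\to H$ has rank and norm at most one.*

*The same holds for $\Theta_*$ with $u$ and $y$ deleted.*

*Proof.* Consider the cone of quadratic forms
$$|x^+|_P^2-|x|_P^2+|v|_\Lambda^2-|z|_\Lambda^2+\lambda(|y|^2-\gamma^2|u|^2),$$
with $P$ any symmetric matrix, $\Lambda\succeq0$ diagonal and $\lambda\ge0$. If one of them were negative definite, then $A^\top PA\prec P$, and hence $P\succ0$. Perturbing and rescaling would then give (5).

So none is negative definite, and separation gives a nonzero $X\succeq0$ whose inner product with every form in the cone is nonnegative. Write $X$ as the Gram matrix of the entries of an $H$-valued triple $(x,z,u)$. Varying $P$, $\Lambda$ and $\lambda$ shows that $x^+$ and $x$ have the same Gram matrix, that $|z_i|\le|v_i|$ for all $i$, and that $|y|\ge\gamma|u|$.

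There is therefore an orthogonal map $R$ of $H$ with $x_i^+=Rx_i$ for all $i$. Applying $R^t$ to every entry gives the required solution. If $x$ and $u$ both vanished, then $v$ and $z$ would vanish layer by layer, contradicting $X\neq0$. ∎

The next lemma replaces the operators $U_{t,i}$ by scalar slopes.

**Lemma 3.** *Let $k\ge1$, and let $M_0,\dots,M_k$ be real matrices with*
$$\|M_kS^kM_{k-1}\cdots M_1S^1M_0\|\le\mu\quad\text{for all }S^1,\dots,S^k\in\mathcal S.$$
*Let each $U^j$ be diagonal, with entries that are operators on $H$ of rank and norm at most one. Then*
$$\|M_kU^kM_{k-1}\cdots M_1U^1M_0\|\le\tfrac\pi2K_G^{k-1}\mu .$$

*Proof.* Write the entries as $U^j_\alpha=a^j_\alpha(c^j_\alpha)^\top$ with $|a^j_\alpha|,|c^j_\alpha|\le1$. By separation, Grothendieck's inequality says that a matrix of inner products of vectors in the unit ball is $K_G$ times a convex combination of rank-one sign matrices. So for each $1\le j<k$ there are random signs with
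$$\langle c^{j+1}_{\alpha'},a^j_\alpha\rangle=K_G\,\mathbb E\,[\eta^{j+1}_{\alpha'}\sigma^j_\alpha]\quad\forall\alpha,\alpha'.$$
Take these $k-1$ families to be independent.

Let $g,g'$ be further independent standard Gaussian vectors in $H$, and put
$$\eta^1_\alpha=|c^1_\alpha|\operatorname{sign}\langle c^1_\alpha,g\rangle,\qquad\sigma^k_\alpha=|a^k_\alpha|\operatorname{sign}\langle a^k_\alpha,g'\rangle .$$
Then $\mathbb E[\eta^1_\alpha\langle h,g\rangle]=\sqrt{2/\pi}\,\langle c^1_\alpha,h\rangle$ for all $h\in H$, and similarly for $\sigma^k$.

Set $S^j_\alpha=\sigma^j_\alpha\eta^j_\alpha$. For an $H$-valued vector $u$, let $u(g)$ be the real vector with entries $\langle u_i,g\rangle$. Expanding both sides over index paths and using independence gives
$$\langle y,M_kU^k\cdots U^1M_0u\rangle=\tfrac\pi2K_G^{k-1}\,\mathbb E\langle y(g'),M_kS^k\cdots S^1M_0u(g)\rangle .$$
The claim follows, since $\mathbb E|u(g)|\le|u|$ and $\mathbb E|y(g')|\le|y|$. ∎

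### C. Decoupling the Slopes

Fix a finite horizon and zero initial state in (4). Write the stacked signals as
$$v=\mathcal Gz+\mathcal Ku,\qquad y=\mathcal Hz+\mathcal Du .$$
A *slot* is a pair consisting of a time and a layer. With the slots in lexicographic order, $\mathcal G$ is strictly block lower triangular. Under $z=Sv$ the input-output map is therefore the finite sum
$$\mathcal T(S)=\mathcal D+\sum_{k\ge1}\mathcal HS(\mathcal GS)^{k-1}\mathcal K.\tag{6}$$

The gain of the network bounds only the whole sum (6), with the same $S$ in every position. Lemma 3 needs a bound on each term, with a different $S$ in each position. The following lemma provides it.

**Lemma 4.** *Suppose (4) has depth $\ell$ and satisfies (3) under every feedback $z=Sv$, $S\in\mathcal S$. Then for every horizon, every $k\ge1$ and all $S^1,\dots,S^k\in\mathcal S$,*
$$\|\mathcal HS^k\mathcal G\cdots\mathcal GS^1\mathcal K\|\le\frac{e\gamma}{1-e^{-1}}\left(\frac{\sqrt{e\ell\tau}}{1-e^{-1}}\right)^{k}.$$

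*Proof.* Cut time into consecutive windows of $\tau$ steps, each containing at most $\ell\tau$ slots. Fix $m\ge0$, a unit signal $u$ supported in one window, and a unit signal $y$ supported $m$ windows later. Number the windows from that of $u$ to that of $y$ as $0,\dots,m$. By (3), the function $F(S)=\langle y,\mathcal T(S)u\rangle$ satisfies
$$|F(S)|\le\mu:=\gamma e^{1-m}\quad\forall S\in\mathcal S .$$

*Step 1: a square-sum bound.* Let $S_j$ denote $S$ with all entries outside slot $j$ set to zero. For a set of slots $J=\{j_1<\dots<j_d\}$, put
$$F_J(S)=\langle y,\mathcal HS_{j_d}\mathcal G\cdots\mathcal GS_{j_1}\mathcal Ku\rangle,\qquad F_\emptyset=\langle y,\mathcal Du\rangle .$$
Then $F=\sum_JF_J$, and by causality only slots in windows $0,\dots,m$ contribute.

Multiply each $S_j$ by an independent uniform sign. This multiplies $F_J$ by the product of the signs in $J$, and these products are orthonormal. Hence
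$$\sum\nolimits_JF_J(S)^2\le\mu^2\quad\forall S\in\mathcal S.\tag{7}$$

*Step 2: random labels.* We must bound $\sum_{|J|=k}F_J^*$, where
$$F_J^*=\langle y,\mathcal HS^k_{j_k}\mathcal G\cdots\mathcal GS^1_{j_1}\mathcal Ku\rangle .$$
Fix nonnegative integers with $k_0+\dots+k_m=k$. Let $\mathcal J$ be the family of sets $J$ that have $k_i$ slots in window $i$ for each $i$. For every $J\in\mathcal J$, the indices $a$ with $j_a$ in window $i$ form the same interval $I_i$ of $k_i$ integers.

Give each slot in window $i$ an independent uniform label from $I_i$, leaving it unlabeled if $k_i=0$. Let $S\in\mathcal S$ agree with $S^a$ on slots labeled $a$ and vanish on all other slots. Call $J$ *matched* if $j_a$ has label $a$ for every $a$. In that case $F_J(S)=F_J^*$.

Each $J\in\mathcal J$ is matched with the same probability $p=\prod_ik_i^{-k_i}$, where $0^0=1$. By (7), Cauchy–Schwarz and Jensen's inequality,
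$$p\,\Big|\sum_{J\in\mathcal J}F_J^*\Big|=\Big|\mathbb E\sum_{J\in\mathcal J\text{ matched}}F_J(S)\Big|\le\mu\sqrt{p\,|\mathcal J|}.$$
Moreover,
$$|\mathcal J|\le\prod_i\binom{\ell\tau}{k_i}\le\prod_{i:\,k_i>0}\Big(\frac{e\ell\tau}{k_i}\Big)^{k_i}=p\,(e\ell\tau)^k .$$
Therefore $|\sum_{J\in\mathcal J}F_J^*|\le\mu(e\ell\tau)^{k/2}$.

*Step 3: summation.* There are $\binom{k+m}m$ choices of $(k_0,\dots,k_m)$. Partition the operator in the statement into blocks by windows. Every block on its $m$th subdiagonal, and hence that whole subdiagonal, has norm at most
$$\gamma e^{1-m}\binom{k+m}m(e\ell\tau)^{k/2}.$$
Summing over $m$ with $\sum_{m\ge0}\binom{k+m}me^{-m}=(1-e^{-1})^{-k-1}$ proves the lemma. ∎

### D. Expressivity of the Model Set

**Theorem 1.** *Consider a network with depth $\ell$, memory $\tau$ and weighted gain $\gamma$, with any numbers of states, neurons, inputs and outputs. Suppose that*
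$$\delta:=5\varepsilon\sqrt{\ell\tau}<1 .$$
*Then its $\varepsilon$-softening belongs to $\Theta_{\gamma'}$, and hence to $\Theta_*$, where*
$$\gamma'=\frac{1+3\delta}{1-\delta}\,\gamma .$$

*Proof.* Close the softened system with $z=Uv$, where $U$ is diagonal with operator entries of rank and norm at most one. Its zero-state map is (6) with $S$ replaced by $\varepsilon U$. The unweighted form of (3) with $S=0$ gives $\|\mathcal D\|\le\gamma$. By Lemmas 1, 3 and 4, and $K_G<1.8$, on every horizon the zero-state map has norm at most
$$\gamma'':=\gamma\Big(1+3.76\sum_{k\ge1}\big(4.7\,\varepsilon\sqrt{\ell\tau}\big)^k\Big)<\gamma\Big(1+\frac{4\delta}{1-\delta}\Big)=\gamma'.\tag{8}$$

The same reasoning applies to the auxiliary system whose input is added to $x_{t+1}$, whose output is $(x_t,y_t)$, and in which $u=0$. That system also has a finite weighted gain. An initial state is an impulse applied to it one step earlier. Hence the free response $(x,y)$ under $z=Uv$ is square summable.

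Suppose the softening is not in $\Theta_{\gamma'}$. Taking $S=0$ in Lemma 1 shows that $A$ is Schur stable, so Lemma 2 supplies a solution and operators $U$. Splitting this solution into its zero-state and free responses gives
$$\sqrt T\,|y_0|\le\gamma''\sqrt T\,|u_0|+O(1)\quad\text{as }T\to\infty .$$
Since $|y_0|\ge\gamma'|u_0|$, it follows that $u_0=0$. The solution is then a free response, so $x$ is square summable. As $|x_t|$ is constant, $x_0=0$. This contradicts $(x_0,u_0)\ne0$. ∎

**Remark 1.** Feedforward networks with arbitrary skip connections are the case $n=0$, $\tau=1$. Here $\gamma$ is the Lipschitz constant maximized over the biases. After softening by $\delta/(5\sqrt\ell)$, the diagonal-multiplier bound is at most $(1+3\delta)\gamma/(1-\delta)$, at any width.

### E. Cases with Constant Loss

If the linear part is scaled together with the nonlinear part, the dependence on memory disappears.

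**Theorem 2.** *A network of depth one with rate $r<1/(1+K_G)$ belongs to $\Theta_*$. If $A=0$, then $r<1/K_G$ suffices. In particular, every contracting network of depth one belongs to $\Theta_*$ after $\bar F$ and $\bar B_1$ are divided by $2.79$.*

*Proof.* Otherwise Lemma 2 gives $|x_T|=|x_0|>0$ for all $T$, where
$$x_T=(A+BU_{T-1}C)\cdots(A+BU_0C)x_0 .$$
Expand the product according to the set $J$ of times at which the second summand is chosen.

With scalar slopes in place of $U$, the whole product has norm at most $cr^T$. By the argument for (7), so does each term. By Lemma 3 and $\pi/2\le K_G$, the corresponding term with $U$ has norm at most $K_G^{|J|}cr^T$. Summing over $J$ gives $1\le c\,((1+K_G)r)^T$, which fails for large $T$.

If $A=0$, only the term with $|J|=T$ remains, and the bound becomes $c(K_Gr)^T$. Finally, scaling $\bar F$ and $\bar B_1$ scales $A$, $B$ and the rate by the same factor. ∎

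Long memory that comes from a uniform leak also costs only a constant.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every contracting network of depth one with $A=aI$, $0\le a<1$, the $\varepsilon_0$-softening belongs to $\Theta_*$.*

*Proof.* In this proof, $\|x\|$ is the supremum of $|x_t|$ over all times and all slope sequences, with $x_0=x$ and $u=0$. This is a norm in which $\|aI+BSC\|\le1$ for all $S\in\mathcal S$.

Call a vector $x$ and a functional $f$ a *norming pair* if $\|x\|=\|f\|=f(x)=1$. We use the standard logarithmic norm estimate $\|e^X\|\le\exp\max f(Xx)$, with the maximum over norming pairs [20].

Let $\kappa=\max_S\|BSC\|$. We claim that $\kappa\le(1-a)/\nu_0$ for an absolute constant $\nu_0\in(0,1]$. We may assume that $\kappa>0$ and $\nu:=(1-a)/\kappa\le1$.

Let $\mathcal Z=\{BSC/\kappa:S\in\mathcal S\}$. Let $b_i$ be the columns of $B/\kappa$ and $c_i$ the rows of $C$. For any $f$ and $x$,
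$$\sum\nolimits_i|f(b_i)|\,|c_ix|=\max_{Z\in\mathcal Z}f(Zx)\le\|f\|\,\|x\|.\tag{9}$$
For a norming pair the maximum is at most $\nu$. Since $\mathcal Z=-\mathcal Z$, it follows that $\|e^{sZ}\|\le e^{\nu|s|}$ for all real $s$ and $Z\in\mathcal Z$.

Fix $Z\in\mathcal Z$ with $\|Z\|=1$ and a norming pair $(x,f)$. Put
$$\alpha_i(s)=f(e^{-sZ}b_i),\qquad\zeta_i(s)=c_ie^{sZ}x,\qquad m_i=\alpha_i\zeta_i .$$
All implied constants below are absolute. For $|s|\le1$ and $Z'\in\mathcal Z$,
$$f\big(e^{-sZ}e^{\sqrt\nu Z'}e^{sZ}x\big)\le e^{3\nu}.$$
Expanding the middle factor to first order and maximizing over $Z'$ gives $\|m(s)\|_1=O(\nu^{1/2})$. By (9), $\|m''(s)\|_1=O(1)$ for $|s|\le1$. A difference quotient with step $\nu^{1/4}$ then gives $\|m'(0)\|_1=O(\nu^{1/4})$.

Real numbers satisfy $|X|\le|X+Y|+\sqrt{|XY|}$. Apply this at $s=0$ with $X=\alpha_i\zeta_i'$ and $Y=\alpha_i'\zeta_i$. By Cauchy–Schwarz and (9),
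$$|f(Z^2x)|\le\sum_i|\alpha_i\zeta_i'|\le\|m'(0)\|_1+\Big(\|m(0)\|_1\sum_i|\alpha_i'\zeta_i'|\Big)^{1/2}=O(\nu^{1/4}).$$
The norming pair was arbitrary, so $\|e^{-Z^2}\|\le1+O(\nu^{1/4})$.

For a standard Gaussian scalar $g$, we have $Ze^{Z^2}=\mathbb E[ge^{\sqrt2gZ}]/\sqrt2$. This operator has norm at most $\pi^{-1/2}+O(\nu)$. Hence
$$1=\|Z\|\le\|Ze^{Z^2}\|\,\|e^{-Z^2}\|\le\pi^{-1/2}+O(\nu^{1/4}),$$
which proves the claim.

Take $\varepsilon_0=\nu_0/2$. The network with $A$ replaced by $0$ and $B$ by $\hat B=\varepsilon_0B/(1-a)$ has rate $1/2<1/K_G$. By Theorem 2 it has a certificate $(P,\Lambda)$. For $(x,z)\ne0$, convexity gives
$$|ax+\varepsilon_0Bz|_P^2\le a|x|_P^2+(1-a)|\hat Bz|_P^2<|x|_P^2+(1-a)\big(|z|_\Lambda^2-|v|_\Lambda^2\big).$$
So $(P,(1-a)\Lambda)$ certifies the softened network. ∎

**Remark 2.** The claim in this proof is a real counterpart of the Bohnenblust–Karlin inequality, which bounds the norm of an operator on a complex Banach space by its numerical radius [20]. That inequality fails for a single real operator, such as the generator of a rotation. Here it is recovered because the slopes vary independently.

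## IV. WORST-CASE EXAMPLE

We now show that the order $\sqrt{\ell\tau}$ cannot be improved. The construction uses $L$ stages of weak neurons to imitate one neuron of full strength, while stronger neurons give no further advantage.

### A. Network Construction

Fix $M\in\mathbb R^{d\times d}$ and an integer $L\ge1$. We use ReLU, so $\psi(v)=|v|$. Define the gate
$$\operatorname{mix}(a,b)=\tfrac12(a+b)+\psi\big(\tfrac12(a-b)+u\big),$$
where each occurrence has its own neuron and its own input $u$.

The state consists of $\xi\in\mathbb R^d$ and of numbers $h^k_{ij}(p)$, indexed by $1\le i,j\le d$, $1\le k<L$ and integers $|p|\le L-k$. Put $h^0_{ij}(p)=(M\xi)_j\operatorname{sign}(p)$, with $\operatorname{sign}(0)=0$. The updates are
$$
\begin{aligned}
h^k_{ij}(p)^+&=\operatorname{mix}\big(h^{k-1}_{ij}(p+1),\,h^{k-1}_{ij}(p-1)\big),\\
\xi_i^+&=\sum\nolimits_j\operatorname{mix}\big(h^{L-1}_{ij}(1),\,h^{L-1}_{ij}(-1)\big).
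\end{aligned}\tag{10}
$$
This network has depth one and $O(d^2L^2)$ neurons. Since each neuron has its own input, Lemma 1 applies with zero bias.

Let $f_L(s)$ be the expected sign of a sum of $L$ independent $\pm1$ variables with mean $s$. It is an odd polynomial in $s$. By Hoeffding's inequality,
$$f_L(\varepsilon)\ge1-2e^{-\varepsilon^2L/2}.\tag{11}$$

**Lemma 5.** *Network (10) has the following properties.*

1. *It has every rate $r>0$ with $r^L\ge\|M\|_{\infty\to1}$.*
2. *If $f_L(\varepsilon)\|M\|_{\infty\to1}>1$, its $\varepsilon$-softening is not contracting.*
3. *If $f_L(\varepsilon)\sum_j|(M\xi)_j|>1$ for some unit vectors $\xi_i\in H$, its $\varepsilon$-softening is not in $\Theta_*$.*

*Proof.* A gate with slope $s$ maps increments $(a,b)$ to $\frac{1+s}2a+\frac{1-s}2b$, which is a convex combination. After $L$ steps the increments therefore satisfy
$$\xi_{t+L,i}=\sum\nolimits_jc_{ij}(M\xi_t)_j,\qquad|c_{ij}|\le1 .$$
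Thus $\|\xi_{t+L}\|_\infty\le\|M\|_{\infty\to1}\|\xi_t\|_\infty$. For $t\ge L$, every other state is bounded by a constant times the largest value of $|\xi|$ in the preceding $L$ steps. This proves 1).

In the softened network, give all gates with indices $(i,j)$ the same slope $s_{ij}\in\{\pm1\}$, which acts as $\varepsilon s_{ij}$. Then $c_{ij}=s_{ij}f_L(\varepsilon)$. Start from a sign vector $\xi$ that maximizes $\|M\xi\|_1$, and choose $s_{ij}$ so that $s_{ij}(M\xi)_j=|(M\xi)_j|\,\xi_i$. Every $L$ steps, $\xi$ is multiplied by $f_L(\varepsilon)\|M\|_{\infty\to1}$. This proves 2).

For 3), replace $s_{ij}$ by a symmetric orthogonal map $O_{ij}$ of $H$ that takes $(M\xi)_j$ to $|(M\xi)_j|\,\xi_i$. Since $f_L$ is odd and $O_{ij}^2=I$, we have $f_L(\varepsilon O_{ij})=f_L(\varepsilon)O_{ij}$. We obtain an exponentially growing $H$-valued solution with $|z_{t,i}|=|v_{t,i}|$. A certificate, summed over the coordinates of $H$, would make $|x_t|_P^2$ nonincreasing along this solution. ∎

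**Remark 3.** For $L=1$, network (10) has $A=0$ and $f_1(1)=1$. Parts 1) and 3), with the definition of $K_G$, show that the threshold $1/K_G$ in Theorem 2 is exact.

### B. Results

We use the following theorem of Briët, Regev and Saket [21]. For every fixed ratio $1<g<\pi/2$, it is NP-hard to distinguish rational square matrices with $\|M\|_{\infty\to1}\ge g$ from those with $\|M\|_{\infty\to1}\le1$.

An *efficient certificate system* is a polynomial-time verifier that takes a ReLU network with rational weights and a string of polynomial length, and accepts only if the network is contracting. The string need not describe a quadratic function, or any Lyapunov function.

**Theorem 4.** *Fix positive integers $\ell,\tau$ and a rational $\varepsilon$ with $5/\sqrt{\ell\tau}\le\varepsilon\le1$.*

1. *Some ReLU network with depth $\ell$ and memory $\tau$ has an $\varepsilon$-softening outside $\Theta_*$.*
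2. *Among ReLU networks of depth $\ell$, it is NP-hard to distinguish those whose $\varepsilon$-softening is not contracting from those with memory $\tau$.*

*Consequently, unless NP = coNP, no efficient certificate system certifies the $\varepsilon$-softening of every network with depth $\ell$ and memory $\tau$.*

*Proof.* Take $L=\lfloor0.28\,\ell\tau\rfloor$. Since $\ell\tau\ge25$, we have $L\ge0.24\,\ell\tau$, and so $\varepsilon^2L\ge6$. By (11), $f_L(\varepsilon)>0.9$, which gives $\frac98f_L(\varepsilon)>1$.

Group $\ell$ consecutive steps of (10) into one step. The result has depth $\ell$ and still has a separate input for each neuron. The growing solutions in Lemma 5, sampled every $\ell$ steps, are growing solutions of the grouped system. Parts 2) and 3) of that lemma therefore remain valid.

If $\|M\|_{\infty\to1}\le3/4$, the grouped network has rate $(3/4)^{\ell/L}$. This is less than $e^{-1/\tau}$, because $\ln(4/3)>0.28$. So the network has memory $\tau$.

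Since $K_G>3/2$, there is a square matrix $M$ with $\|M\|_{\infty\to1}=3/4$ and $\sum_j|(M\xi)_j|\ge9/8$ for some unit vectors $\xi_i$. Part 3) of Lemma 5 now gives statement 1).

By [21] with $g=3/2$, it is NP-hard to distinguish $\|M\|_{\infty\to1}\ge9/8$ from $\|M\|_{\infty\to1}\le3/4$. In the first case the softening is not contracting, by part 2) of Lemma 5. In the second case the network has memory $\tau$. The construction takes polynomial time, which gives statement 2).

A system certifying all the softenings would have a certificate for every instance of the second kind and for none of the first. This would place a coNP-hard problem in NP. ∎

Theorems 1 and 4 answer both questions of Section II. The convex sets of [1] and [3] certify every softening with $\varepsilon<1/(5\sqrt{\ell\tau})$, and unless NP = coNP, no efficiently verifiable set of contracting networks does so at $\varepsilon\ge5/\sqrt{\ell\tau}$.
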